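# AN EXACTLY MINIMAX DESIGN FOR THE TWO ARMED BANDIT WITH VERY HEAVY TAILS AND A LONG HORIZON

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two experiments, Ex I and Ex II, give independent outcomes distributed like $X$ and $Y$, with means $p$ and $q$. A strategy selects one of them at each of $n$ steps, using the earlier outcomes and, if desired, randomization. Its loss $L_n$ is $n\max(p,q)$ minus the expected sum of the outcomes. The experimenter knows $n$ and a number $r\in(1,2]$ such that

$$E|X|^r\le 1,\qquad E|Y|^r\le 1, \tag{1.1}$$

and nothing else. Let $R_n$ be the minimax loss, taken over all strategies and all distributions satisfying (1.1).

Vogel [9] studied plans which observe pairs up to a stopping time and then keep to one experiment. For binomial outcomes they guarantee a loss of about $0.376\,n^{1/2}$, while Bather [1] gives the lower bound $0.306\,n^{1/2}$ for arbitrary strategies. Fabius and van Zwet [5] found the exact minimax loss for very small $n$. For the leading constant in the symmetric case $p+q=1$, see Kobzar and Kohn [7]. Vogel did not regard his plans as particularly good, and Garivier, Kaufmann and Lattimore [6] proved that plans of this kind are asymptotically worse by a factor 2 for normal outcomes with fixed means.

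Vogel's extension to other distributions needs a special form of the likelihood ratio. Under (1.1) alone, Bubeck, Cesa-Bianchi and Lugosi [3] proved $R_n\ge 0.01\cdot 2^{1-1/r}n^{1/r}$, and Wei and Srivastava [10] proved $R_n=O(n^{1/r})$. We know of no determination of the leading constant for any $r$.

We show that when the tails may be heavy enough, plans of Vogel's kind cannot be improved to first order, and that the minimax loss has a closed form. **For $1<r\le 1.1$ and all $n\ge n_0(r)$,**

$$R_n=\max_{0<\varepsilon\le1}\ \varepsilon^{-1/r}\bigl(1-(1-\varepsilon)^n\bigr). \tag{1.2}$$

There is no error term. The value is attained by a randomized plan which allocates by a fair coin up to a stopping time and then keeps to one experiment. A plan which observes pairs in its first stage loses at most $R_n+R_n^{1/2}$. We call both kinds *two-stage plans*.

The right side of (1.2) is a lower bound for all $r$ and $n$. The number 1.1 comes from our estimates, and we do not compute $n_0(r)$. Some restriction on $r$ is needed for two-stage plans, since they do not attain the bound when $r$ is near 2. Whether (1.2) holds for $1.1<r\le2$ is left open.

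Section 2 collects standard facts about random walks. Section 3 contains the lower bound. The plan is described in Section 4 and shown to be minimax in Section 5. Section 6 gives two examples which limit further extensions.

**2. Some facts about random walks.** Let $\xi_1,\xi_2,\dots$ be independent and identically distributed with $|\xi_i|\le 0.1$, and put $U_k=\xi_1+\dots+\xi_k$. For a positive integer $m$ write

$$\delta=mE\xi_1,\qquad w=mE\xi_1^2 .$$

Let $K$ be the first $k\le m$ with $|U_k|\ge3/2$, or $m$ if there is none. Put $t=K/m$ and $N=U_K-\delta t$. Wald's identities give

$$EN=0,\qquad EN^2\le w,\qquad \delta\,Et=EU_K\le1.6. \tag{2.1}$$

LEMMA 1: *If $\delta>0$, then $P(U_K\le-3/2)\le w^2/(10\delta^2)$.*

PROOF: Put $x=\delta/(5w)$ and $e^h=1+x$. The estimate of Bennett [2] and the inequality $e^h-1-h\le h(e^h-1)/2$ give

$$Ee^{-10h\xi_1}\le 1-\frac{10h\delta}m+\frac{100w}m(e^h-1-h)\le1 .$$

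So $e^{-10hU_k}$ is a supermartingale, and the probability is at most $(1+x)^{-15}$. Finally, $(1+x)^{15}\ge15x+105x^2+455x^3\ge250x^2$. ∎

**3. A lower bound for the loss-function.** Denote the right side of (1.2) by $B_n$. Put

$$\eta=r-1,\qquad r'=r/\eta,\qquad T_k(\pi)=\sum_{i=0}^{k-1}(1-\pi)^i .$$

THEOREM 1: *For $1<r\le2$ and every $n$ we have $R_n\ge B_n$.*

PROOF: Fix $\varepsilon$ and put $M=\varepsilon^{-1/r}$. Let the better experiment give $M$ with probability $\varepsilon$, and let the worse one give $-M$ with probability $\varepsilon$. All other outcomes are 0. Then (1.1) holds and the means differ by $2\varepsilon M$. Let a fair coin decide which experiment is the better one.

Under any strategy the first $i$ outcomes all vanish with probability $(1-\varepsilon)^i$. On that event the two possibilities remain equally likely, so the next step has expected loss $\varepsilon M$. The average loss is therefore at least $\varepsilon MT_n(\varepsilon)=M(1-(1-\varepsilon)^n)$. ∎

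Distributions with one rare large value were also used in [3].

We record some properties of the maximizer. For $n\ge2$, the derivative of the expression in (1.2) has the sign of $r-n^{-1}\sum_{i=0}^{n-1}(1-\varepsilon)^{-i}$. Hence there is a unique maximizer, from now on denoted by $\varepsilon$, and

$$T_n(\varepsilon)=rn(1-\varepsilon)^{n-1}. \tag{3.1}$$

As $n\to\infty$, $n\varepsilon$ tends to the positive root $\lambda$ of $e^\lambda-1=r\lambda$. Therefore

$$n^{-1/r}B_n\to c_r=\lambda^{-1/r}(1-e^{-\lambda}).$$

For example, $c_{1.1}=0.783\cdots$ and $c_2=0.6381\cdots$.

With $T(\ell)=(1-e^{-\ell})/\ell$ and $T(0)=1$, define

$$M=\varepsilon^{-1/r},\quad \alpha=\varepsilon/\eta,\quad A_n=n\alpha\to A=\lambda/\eta,\quad \theta_n=rT_n(\varepsilon)/n\to\theta=rT(\lambda).$$

The derivative of $(1+\ell/A)T(\ell)$ is $-\Gamma(\ell)/\ell$, where

$$\Gamma(\ell)=e^{-\ell}\Bigl(\frac{e^\ell-1}{\ell}-1-\frac\ell A\Bigr).$$

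The bracket is strictly convex and vanishes at $0$ and $\lambda$. Thus $\Gamma'(\lambda)>0$, $\theta>1$, and

$$(1+\ell/A)T(\ell)\le\theta\quad(\ell\ge0),\qquad\text{with equality only at }\ell=\lambda. \tag{3.2}$$

In Sections 4 and 5 we assume $1<r\le1.1$. In this range $\lambda$ and $3\lambda-2\eta$ increase with $r$, and $A$ decreases, as is seen from $\eta=\lambda/2+\lambda^2/6+\cdots$. At $r=1.1$ we have $0.187<\lambda<0.188$. So for large $n$

$$n\varepsilon<0.188,\qquad 3n\varepsilon-2\eta<0.364,\qquad A_n>1.87. \tag{3.3}$$

Here and below, how large $n$ must be depends only on $r$.

**4. A two-stage plan and its loss-function.** In the first stage a fair coin selects the experiment at each step. Let $Z_i$ be the outcome if Ex I was selected, and minus the outcome otherwise. The $Z_i$ are independent and identically distributed, with

$$EZ_i=\mu=(p-q)/2,\qquad E|Z_i|^r\le1 .$$

Define

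$$\psi(u)=r'u-u^r/\eta\quad(0\le u\le1),\qquad \psi(u)=1\quad(u\ge1),$$

$$\chi(u)=\frac{(\psi(|u|)-0.021)^+}{0.979},\qquad \varphi(u)=\operatorname{sgn}(u)\min(r'|u|,\,0.03),\qquad s(y)=\frac{6|y|}{6+5|y|}.$$

Put

$$m=\lfloor n/6\rfloor,\qquad \xi_i=\frac{(1-\varepsilon)\varphi(Z_i/M)}{m\alpha},\qquad U_k=\xi_1+\dots+\xi_k .$$

For large $n$ we have $m\alpha>0.31$, so $|\xi_i|\le0.1$.

The first stage ends as soon as one of the following rules applies, with rule (A) taking precedence. Each rule supplies a sign. The remaining steps go to Ex I if the sign is positive and to Ex II if it is negative.

(A) After step $i$ an *alarm* occurs with probability $\chi(Z_i/M)$. If it occurs, stop with the sign of $Z_i$.

(B) If $|U_k|\ge3/2$ at a step $k\le m$, stop with the sign of $U_k$.

(C) If neither rule has applied by step $m$, put $y=U_m$. Round $ns(y)$ at random to a neighboring integer $S$ with mean $ns(y)$. Stop after step $n-S$ with the sign of $y$.

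In (C) we have $s(y)<2/3$, so $n-S\ge m$ for large $n$.

Rule (A) is the Bayes response to the example of Theorem 1. Rule (B) is Vogel's test, applied to truncated observations. Rule (C) answers small perturbations of that example. Its response to small $y$ is linear, like the randomized minimax rules of Manski [8]. The idea of fitting a transformation of the data to a moment bound is taken from Catoni [4].

LEMMA 2: *Put $v=|u|^r/\eta$. For large $n$ and all real $u$,*

$$10\varphi(u)^2\le0.6\,v,\qquad A_n\chi(u)\le0.91\,v, \tag{4.1}$$

$$r'u-v\le\chi(u)\bigl(1-3A_n1_{\{u<0\}}\bigr)+(1-\chi(u))\bigl(\varphi(u)-10\varphi(u)^2\bigr). \tag{4.2}$$

PROOF: (i) We have $\varphi^2\le0.03^{2-r}(r'|u|)^r$. Hence

$$10\varphi^2\le0.3\,r\,(r'/0.03)^\eta v\le0.33\,\bigl(1.1/(0.03\eta)\bigr)^\eta v .$$

The last power increases with $\eta\le0.1$ and is less than $1.81$ at $\eta=0.1$. This proves the first part of (4.1).

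(ii) For $0<b\le1$, Young's inequality gives $r'|u|\le b+b^{-\eta}v$. So $\psi(|u|)\le b+(b^{-\eta}-1)v$ for $|u|\le1$, and by monotonicity for all $u$. Wherever $\chi>0$ it follows that

$$\chi\le\frac{b-0.021}{0.979}+\eta\beta(b)v,\qquad \beta(b)=\frac{b^{-\eta}-1}{0.979\,\eta}. \tag{4.3}$$

Since $\beta(b)$ increases with $\eta$, its values at $\eta=0.1$ show that $\beta(0.021)<4.82$ and $\beta(0.016)<5.24$. Taking $b=0.021$ gives $A_n\chi\le0.188\cdot4.82\,v\le0.91\,v$.

(iii) If $r'|u|\le0.03$, then by (i) we have $\psi(|u|)\le|\varphi|-10\varphi^2\le0.021$. So $\chi=0$, and (4.2) follows from (i). In the remaining cases $|\varphi|=0.03$.

For $u>0$ the right side of (4.2) equals $\max(0.021,\psi(u))$, which is at least $r'u-v$.

For $u<0$ we must show

$$(3A_n-1)\chi+0.039(1-\chi)\le r'|u|+v .$$

If $\chi=0$, this follows from (i). If $\chi>0$, it suffices to consider $|u|\le1$, because the left side is constant for $|u|\ge1$. Subtracting $\psi(|u|)=\chi+0.021(1-\chi)$ from both sides reduces the claim to

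$$(3A_n-2)\chi+0.018(1-\chi)\le2v .$$

By (3.3), and (4.3) with $b=0.016$, we have $(3A_n-2)\chi\le-0.018+0.364\cdot5.24\,v$. This suffices. ∎

For $\pi=\ell/n$, and with $S$ as in (C), define

$$D_n(\ell,y)=\frac1nE\Bigl[T_{n-S}(\pi)+2S(1-\pi)^{n-S}1_{\{y<0\}}\Bigr],\qquad \kappa=\frac{1-\pi}{1-\varepsilon}.$$

LEMMA 3: *For large $n$, all $0\le\ell_-\le\ell\le0.91$ and all $|y|\le3/2$,*

$$\bigl(1+\ell/A_n+\kappa y-3\ell_-\bigr)(1+2\ell_-)\,D_n(\ell,y)\le\theta_n. \tag{4.4}$$

PROOF: We shall use the identity

$$(W-3\ell_-)(1+2\ell_-)=W+(2W-3)\ell_--6\ell_-^2. \tag{4.5}$$

In particular, the product is at most $W$ whenever $W\le3/2$.

(i) We first consider the limit $n\to\infty$. Put $F(a)=aT(\ell a)=\int_0^ae^{-\ell x}dx$ and $s=s(y)$. Then $D_n$ converges uniformly to the continuous function

$$D=F(1-s)+2se^{-\ell(1-s)}1_{\{y<0\}},\qquad 0<D\le2 .$$

The left side of (4.4) converges uniformly to $\Phi=(W-3\ell_-)(1+2\ell_-)D$, where $W=1+\ell/A+y\le3/2+y$. By (3.2),

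$$(1/a+\ell/A)F(a)\le\theta\qquad(a>0). \tag{4.6}$$

We claim that $\Phi<\theta$ unless $(\ell,y)=(\lambda,0)$.

For $y=0$ this follows from (4.5) and (3.2). For $y\le-1$ we have $\Phi\le WD\le1<\theta$.

For $y>0$, the product (4.5) is at most

$$W+2y\ell_--6\ell_-^2\le W+\frac{y^2}6<W+\frac{y^2}{6-y}=\frac1{1-s}+\frac\ell A .$$

Now apply (4.6) with $a=1-s$.

For $-1<y<0$, put $a=1/(1+y)$. Then $s<6/11$ and $a-1=s/(1-11s/6)$. Since $2\ell<11/6$,

$$F^{-1}(2s)=2s+\sum_{j\ge2}\frac2j(2\ell)^{j-1}s^j<2s+\sum_{j\ge2}(11/6)^{j-1}s^j=a-1+s .$$

Hence $D<F(1-s)+e^{-\ell(1-s)}F(a-1+s)=F(a)$. As $W=1/a+\ell/A$, (4.6) gives $\Phi\le WD<\theta$. The claim is proved.

By compactness, (4.4) holds for large $n$ whenever $(\ell,y)$ lies outside any fixed open disc about $(\lambda,0)$.

(ii) Now let $(\ell,y)$ lie in such a disc, chosen so small that $0<\ell<1/4$ and $0<1+\ell/A_n+\kappa y<3/2$ for large $n$. We use

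$$T_{n-S}(\pi)\le T_n(\pi)-S(1-\pi)^{n-1},$$

$$S(1-\pi)^{n-S}\le S(1-\pi)^{n-1}+\pi S(S-1).$$

Also $ES(S-1)\le(ns)^2$, because the variance of $S$ is at most its mean.

For $y\ge0$ we obtain $D_n\le T_n(\pi)/n-s(1-\pi)^{n-1}$, where $s\ge y-5y^2/6$. For $y<0$ we obtain $D_n\le T_n(\pi)/n+|y|(1-\pi)^{n-1}+2\ell y^2$, where $2\ell\le\frac56(1-\ell)\le\frac56(1-\pi)^{n-1}$. In both cases (4.5) shows that the left side of (4.4) is at most

$$\Psi_n(\ell,y)=\Bigl(1+\frac\ell{A_n}+\kappa y\Bigr)\Bigl(\frac{T_n(\pi)}n-(1-\pi)^{n-1}\bigl(y-\tfrac56y^2\bigr)\Bigr).$$

At $(n\varepsilon,0)$ this function equals $\theta_n$. Its derivative in $y$ vanishes there by (3.1). Its derivative in $\ell$ vanishes too, because $\varepsilon$ maximizes $\pi^{1/r'}T_n(\pi)$, and the functions $\pi^{1/r'}$ and $\alpha+\pi$ have the same logarithmic derivative at $\varepsilon$.

The functions $\Psi_n$ and their first two derivatives converge uniformly on the disc to those of

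$$\Psi=(1+\ell/A+y)\bigl(T(\ell)-e^{-\ell}(y-\tfrac56y^2)\bigr).$$

At $(\lambda,0)$ we have

$$\Psi_{\ell\ell}=-\Gamma'(\lambda)/\lambda,\qquad\Psi_{\ell y}=\Gamma'(\lambda),\qquad\Psi_{yy}=-e^{-\lambda}(2-5r/3).$$

Since $\lambda e^\lambda\Gamma'(\lambda)=e^\lambda-2r+1>0$, this matrix is negative definite if $e^\lambda<1+r/3$. That condition holds because $\lambda<0.188$.

So on a sufficiently small fixed disc, $\Psi_n$ is concave for all large $n$. Its maximum there is its stationary value $\theta_n$. ∎

We now bound the loss. By symmetry we may assume $\mu>0$. If $\tau$ is the length of the first stage, then

$$L_n=\mu\,E\bigl[\tau+2(n-\tau)1_{\{\text{Ex II is kept}\}}\bigr]. \tag{4.7}$$

Let $\pi=\ell/n$ be the probability of an alarm at a given step, and $\ell_-/n$ the probability of a negative alarm. Put $z=1+2\ell_-$. For $u=Z_i/M$ we have $Ev\le\alpha$, so (4.1) gives $\ell\le0.91$. Thus $1\le z<3$, and $\kappa\to1$ uniformly over all distributions.

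The plan uses $\xi_i$ only at steps without an alarm. We may therefore draw all the $\xi_i$ from their conditional distribution given no alarm, and draw the signed alarms independently of them. This does not change (4.7). We apply the notation of Section 2 to this walk.

Take expectations in (4.2) and divide by $\alpha$. The term in $\varphi$ contributes $\kappa\delta$. The term in $\varphi^2$ contributes $-10\kappa m\alpha w/(1-\varepsilon)$, which lies between $-0.6$ and $-3.1\kappa w$ by (4.1). Hence, for large $n$,

$$w\le\tfrac15,\qquad \mu\le\frac{M\varepsilon}{r}\,\kappa\,(g-3w),$$

where

$$g=g_0+\delta,\qquad g_0=\frac{1+\ell/A_n-3\ell_-}{\kappa}\le\frac32-3\ell_-=3-\frac32z. \tag{4.8}$$

Let $nG$ be the conditional expectation of the bracket in (4.7) given the walk, and put $H=\kappa G/\theta_n$. For large $n$ we have $\kappa\le\theta_n$, so $H\le G\le2$. Since $B_n=(M\varepsilon/r)\,n\theta_n$,

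$$L_n\le B_n\,(g-3w)\,EH. \tag{4.9}$$

Suppose rule (B) or (C) schedules the stop at step $j$. Then $\tau$ has conditional mean $T_j(\pi)$. A negative alarm ends the first stage with probability $(\ell_-/n)T_j(\pi)$, and the scheduled decision is carried out with probability $(1-\pi)^j$. Consequently

$$H\le zt/6\qquad\text{if }U_K\ge3/2. \tag{4.10}$$

If $|U_K|<3/2$, then $K=m$, $g+N=g_0+y$ and $G\le zD_n(\ell,y)$. Lemma 3 gives

$$(g+N)H\le1\qquad\text{if }|U_K|<3/2. \tag{4.11}$$

Finally, for $y\ge0$ we have $D_n\le1-s(y)\le1/(1+y)$, so

$$H\le z/(1+y)\qquad\text{if }0\le y=U_K<3/2. \tag{4.12}$$

**5. A minimax theorem for the exact loss-function.**

THEOREM 2: *Let $1<r\le1.1$. There is an $n_0(r)$ such that for $n\ge n_0(r)$ the plan of Section 4 has $L_n\le B_n$ for all distributions satisfying (1.1). Hence it is minimax among all strategies, $R_n=B_n$, and $n^{-1/r}R_n\to c_r$.*

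PROOF: By Theorem 1 and (4.9), it suffices to show $(g-3w)EH\le1$. This is clear if $g\le1/2$, so let $g>1/2$. We distinguish two cases.

(i) Suppose $(g+1/6)z\le6$. Put

$$Q=\frac1g-\frac N{g^2}+\frac{2N^2}{g^2}.$$

This quadratic has three properties.

First, $Q\ge1/(g+N)$ when $g+N\ge1/2$, because

$$\frac1{g+N}=\frac1g-\frac N{g^2}+\frac{N^2}{g^2(g+N)} .$$

Second, $Q\ge2$ when $g+N\le1/2$, because $Q=2$ at $N=1/2-g$ and $Q$ is decreasing for $N<0$.

Third, for every $N$,

$$Q\ge\frac1g-\frac1{8g^2}\ge\frac1{g+1/6}\ge\frac z6 .$$

By (4.10) and (4.11) it follows that $H\le Q$, except possibly when $U_K\le-3/2$. On that event

$$g+N=g_0+U_K+\delta(1-t)\le\max(g_0,g)-3/2 .$$

If $g\le2$, the right side is at most $1/2$, and again $H\le Q$. If $g>2$, then $\delta\ge g-3/2\ge g/4$, and Lemma 1 gives

$$2P(U_K\le-3/2)\le3.2\,w^2/g^2\le w/g^2 .$$

In either case (2.1) yields $EH\le(g+3w)/g^2$, and so $(g-3w)EH\le1$.

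(ii) Suppose $(g+1/6)z>6$. By (4.8),

$$\delta\ge g-3+\frac32z>\frac6z+\frac32z-\frac{19}6\ge\frac{17}6 .$$

We claim that $H\le2zN^2/\delta^2$ when $|U_K|<3/2$. On that event $N=y-\delta$. For $y<0$ the claim follows from $H\le2$. For $0\le y<3/2$ it follows from (4.12), since

$$(1+y)(1-y/\delta)^2\ge(1+y)(1-6y/17)^2\ge\tfrac12 .$$

The last inequality holds at both ends of $[0,3/2]$, and between them by log-concavity.

Combining the claim with (4.10), (2.1), Lemma 1 and $w\le1/5$, we get

$$EH\le\frac{1.6z}{6\delta}+\frac{2zw}{\delta^2}+\frac{w^2}{5\delta^2}\le z\Bigl(\frac{0.27}\delta+\frac{0.41}{\delta^2}\Bigr).$$

On the other hand, $z<3$ and (4.8) give

$$gz\le z\bigl(\delta+3-\tfrac32z\bigr)\le3\delta-\tfrac{17}6(3-z)+3z-\tfrac32z^2\le3\delta-2.8 .$$

Therefore

$$g\,EH\le\Bigl(3-\frac{2.8}\delta\Bigr)\Bigl(0.27+\frac{0.41}\delta\Bigr)\le0.81+\frac{0.474}\delta<1 .\qquad∎$$

THEOREM 3: *Let $1<r\le1.1$, and let $n\ge n_0(r)$ be even. There is a randomized plan which observes pairs up to a stopping time, then keeps to one experiment, and has $L_n\le R_n+R_n^{1/2}$ under (1.1).*

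PROOF: Simulate the plan of Section 4. When it asks for an outcome of one experiment, supply the first unused outcome of that experiment, observing a new pair if there is none. When its first stage ends, adopt its decision. If the $n$ steps are exhausted earlier, the plan simply ends; for the analysis we let the simulation continue.

Let $C$ be the number of requests for Ex I minus the number for Ex II in the $\tau$ simulated steps. The number of pairs needed is $(\tau+|C|)/2$, and each costs $2|\mu|$. At most $n-\tau$ steps remain for the second stage. So the loss exceeds that of the simulated plan by at most $|\mu|E|C|$.

Now $EC^2=E\tau$ and $|\mu|\le1$, while $|\mu|E\tau\le R_n$ by (4.7) and Theorem 2. Hence $|\mu|E|C|\le R_n^{1/2}$. ∎

**6. Two limitations.** The first example shows that Vogel's original rule does not attain $c_r$. Let $1<r\le2$, and suppose that pairs are observed until $\sum(X_i-Y_i)$ leaves $(-b,b)$, where $b=an^{1/r}$ and $a>0$ is fixed.

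Put $d=1/\ln n$, $J=2b+d$ and $\pi=(1-d)J^{-r}$. Let $X=d-J$ with probability $\pi$, and $X=d$ otherwise. Let $Y=J$ with probability $\pi$, and $Y=0$ otherwise. Then (1.1) holds for large $n$, and $p-q\sim d$.

If no large outcome occurs, the upper barrier is reached after $k=\lceil b/d\rceil=o(n)$ pairs. A large outcome among these pairs has probability asymptotic to $2\pi k\to0$, and it forces the wrong decision. Therefore

$$L_n\sim dk\,(1+2n\pi)\sim\bigl(a+(2a)^{1-r}\bigr)n^{1/r}.$$

The coefficient exceeds 1 for every $a$, whereas $c_r<1$.

The second example shows that Theorems 2 and 3 do not extend to all $r\le2$.

THEOREM 4: *There is an $r_1<2$ such that, for $r_1<r\le2$, every sequence of two-stage plans satisfies $\liminf n^{-1/r}\sup L_n>c_r$, the supremum being taken over (1.1).*

PROOF: Put $\gamma=0.05$, define $\ell$ by $\ell\gamma\operatorname{artanh}\gamma=4$, and let $n\ge\ell$. Let $Z$ take the values $\pm(n/\ell)^{1/r}$ with probabilities $\ell(1\pm\gamma)/(2n)$, and the value 0 otherwise. Give equal prior probability to two hypotheses: $X$ and $Y$ are distributed like $Z$ and $-Z$, or the reverse. The signed outcomes are then independent copies of $Z$, or of $-Z$, whichever experiments are used.

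Let $y$ be the difference of the two posterior probabilities at the end $\tau$ of the first stage, and put $t=\tau/n$. The average loss is at least

$$n\,EZ\cdot\bigl(1-E[(1-t)|y|]\bigr).$$

The log-likelihood ratio at $\tau$ is $2\operatorname{artanh}y$. Wald's identity under each hypothesis gives $E[y\operatorname{artanh}y]=4Et$. Hence

$$E[(1-t)|y|]=E\bigl[(1-t)|y|-0.17(y\operatorname{artanh}y-4t)\bigr].$$

The integrand on the right is affine in $t$, and at $t=1$ it is at most $0.68$. At $t=0$ it is a concave function of $|y|$. At $|y|=0.89$ this function is less than $0.675$ and has slope between $0$ and $0.031$, so it too is at most $0.68$.

The average loss is therefore at least $0.32\,\gamma\ell^{1-1/r}n^{1/r}$. At $r=2$ the coefficient exceeds $0.639>c_2$. Both coefficients are continuous in $r$, and the theorem follows. ∎

## REFERENCES

[1] J. A. BATHER, "The minimax risk for the two-armed bandit problem," in *Mathematical Learning Models—Theory and Algorithms*, Lecture Notes in Statistics, Vol. 20, Springer, 1983.

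[2] G. BENNETT, "Probability inequalities for the sum of independent random variables," *J. Amer. Statist. Assoc.*, Vol. 57 (1962), pp. 33–45.

[3] S. BUBECK, N. CESA-BIANCHI AND G. LUGOSI, "Bandits with heavy tail," *IEEE Trans. Inform. Theory*, Vol. 59 (2013), pp. 7711–7717.

[4] O. CATONI, "Challenging the empirical mean and empirical variance: a deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 48 (2012), pp. 1148–1185.

[5] J. FABIUS AND W. R. VAN ZWET, "Some remarks on the two-armed bandit," *Ann. Math. Stat.*, Vol. 41 (1970), pp. 1906–1916.

[6] A. GARIVIER, E. KAUFMANN AND T. LATTIMORE, "On explore-then-commit strategies," *Advances in Neural Information Processing Systems*, Vol. 29 (2016).

[7] V. A. KOBZAR AND R. V. KOHN, "A PDE-based analysis of the symmetric two-armed Bernoulli bandit," arXiv:2202.05767.

[8] C. F. MANSKI, "Minimax-regret treatment choice with missing outcome data," *J. Econometrics*, Vol. 139 (2007), pp. 105–115.

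[9] W. VOGEL, "A sequential design for the two armed bandit," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 430–443.

[10] L. WEI AND V. SRIVASTAVA, "Minimax policy for heavy-tailed bandits," *IEEE Control Systems Letters*, Vol. 5 (2021), pp. 1423–1428.
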